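# Structural optimization of thin elastic plates: the least connection between the faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouchitté, Fragalà and Seppecher showed that optimal plates in bending split into two disconnected layers as the thickness $\delta$ of the design region vanishes. We determine how weakly these layers may be joined. The material is isotropic, the total volume is penalized, and the load acts outside a central slab of fixed relative thickness. Inside this slab we bound the volume of the structure, or the number of cylinders of radius $\delta$ covering it, or its surface area, with no other geometric restriction. The critical sizes are respectively $\delta^3$, $|\log\delta|$ and $\delta^2\sqrt{|\log\delta|}$. At these sizes the optimal cost is governed by a convex problem for two plates slipping on each other. We find the exact limit for the volume and for the number. For the area, we find it when the Poisson ratio vanishes, and we give explicit upper and lower bounds otherwise. For vertical loads with nonzero average through the thickness, asymptotically optimal designs must exceed all three sizes by a diverging factor. Any diverging factor suffices if an optimal limit design leaves the slab empty.

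## 1 Introduction

A sandwich plate resists bending because its faces work together, one in tension and the other in compression. Yet the optimal sandwich derived in [4] from three-dimensional elasticity has nothing between its faces. As explained in [4, Section 7], they are joined by a structure which disappears in the limit, and whose optimization is left open. In this paper we ask how far the convergence theorem of [4] can be strengthened by restricting this structure, and what replaces it at the threshold.

**Background on optimal thin plates.** Let $Q=\overline D\times[-1/2,1/2]$, with $D\subset\mathbb R^2$. A set $\omega\subseteq Q$ represents the thin body $\Omega=\{(x',\delta x_3):x\in\omega\}$. For a strain potential $j$ and a rescaled load $F$, its compliance is
$$\mathcal C^\delta(\omega):=\sup_{u\in C^\infty(Q;\mathbb R^3)}\Big\{\langle F,u\rangle-\int_\omega j(e^\delta(u))\,dx\Big\},\tag{1.1}$$
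where $e^\delta$ is the rescaled strain. It is proved in [4, Theorem 2.9] that $\inf_\omega\{\mathcal C^\delta(\omega)+k|\omega|\}$ converges to
$$\phi(k):=\min_{\theta\in L^\infty(Q;[0,1])}\ \sup_{u}\Big\{\langle F,u\rangle-\int_Q\big(\overline j(e'(u))-k\big)\,\theta\,dx\Big\}.\tag{1.2}$$
Here $u$ runs over the Kirchhoff–Love fields $(v-x_3\nabla w,w)$, $e'(u)$ is the in-plane strain, and $\overline j$ is the plane stress potential.

**Setting of the problem: a limited connection.** We fix $a\in(0,1/2)$ and call *connection* the part of $\Omega$ lying in $S_\delta=\mathbb R^2\times(-a\delta,a\delta)$. Let $n_\delta$ be the least number of vertical cylinders of radius $\delta$ which cover it; one may think of rivets. We measure the connection in three ways:
$$V(\omega):=\frac{|\Omega\cap S_\delta|}{\delta^3},\qquad N(\omega):=\frac{n_\delta}{|\log\delta|},\qquad A(\omega):=\frac{{\rm Per}(\Omega;S_\delta)}{\delta^2\sqrt{|\log\delta|}}.\tag{1.3}$$
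For $B\in\{V,N,A\}$ and $k,m>0$, we study
$$\phi_B^\delta(m):=\inf\big\{\mathcal C^\delta(\omega)+k|\omega|\ :\ \omega\subseteq Q\text{ measurable},\ B(\omega)\le m\big\}.\tag{1.4}$$

**Previous contributions on the problem.** Interlayer slip is a classical engineering model [12]. Limit models for junctions of prescribed geometry have been derived for films joined through a periodic sieve [2] and for plates joined by beams [10]. The logarithmic capacity of a small support of a plate is studied in [6], and the collective effect of many small capacities goes back to [8]. In (1.4) the junction is unknown, so lower bounds must hold for every geometry.

Light structures in a fixed design region are treated in [1, 3]. With a cost on the perimeter, scaling laws under uniaxial load are proved in [13], building on [7]. From these last two works we borrow the use of the isoperimetric inequality on sections, which makes the cost of a force proportional to its power $2/3$. We know of no earlier determination of the thresholds for (1.4).

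**Synopsis of the results and comments.** In the limit, the two halves of the plate have the same deflection, but their in-plane displacements differ by a slip $s(u)$. The relevant problem is
$$\Phi(t):=\sup_u\Big\{\langle F,u\rangle-\int_{Q\cap\{|x_3|>a\}}[\,\overline j(e'(u))-k]_+\,dx-\frac t2\|s(u)\|_{L^\infty(D)}^2\Big\}.\tag{1.5}$$
For isotropic materials, Lipschitz $D$, and loads as in [4] supported in $\{|x_3|>a\}$, we prove that
$$\Phi(K_B^+m)\le\liminf_{\delta\to0}\phi^\delta_B(m)\le\limsup_{\delta\to0}\phi^\delta_B(m)\le\Phi(K_B^-m),$$
with explicit constants $K_B^\pm$. The two constants coincide for $B=V$ and $B=N$. For $B=A$ they coincide when the Poisson ratio is zero, as in the example of [4]. For other ratios we do not identify the limit; at ratio $0.3$ the constants differ by about $16\%$.

For vertical loads with nonzero average through the thickness, $\Phi(t)>\phi(k)$ for every finite $t$. The theorem of [4] therefore fails under any fixed bound on $V$, $N$ or $A$. It survives under any diverging bound, provided a solution of (1.2) vanishes in the slab.

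The scale of the area has a simple explanation. Set $L=|\log\delta|$. A cross of two slender bars with area $\delta^2P$ has a shear stiffness $gP^2$, for some constant $g$. It acts in series with the faces, whose flexibility under a concentrated force is $\beta L$. The stiffness per unit area, $P^{-1}(1/(gP^2)+\beta L)^{-1}$, is largest when $P$ is of order $L^{-1/2}$, and then about $L$ crosses are needed. We prove that, for zero Poisson ratio, no structure does asymptotically better than such crosses with slope $\sqrt{3/2}$.

**Outline of the paper.**

In Section 2 we state the lower and upper bounds and deduce the main results.

In Sections 3 and 4 we prove these bounds.

In Section 5 we find the optimal distribution of the connection by duality.

In Section 6 we give an example and some open questions.

## 2 Convergence to the limit problem with slip

Throughout, $D$ is a bounded connected Lipschitz open set, and $k>0$ and $a\in(0,1/2)$ are fixed. We set
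$$S=\mathbb R^2\times(-a,a),\quad I^\pm=\pm(a,\tfrac12),\quad Q^\pm=D\times I^\pm,\quad Q^*=Q^+\cup Q^-.$$
The intervals $I^\pm$ have length $h=\frac12-a$ and midpoints $\pm c$, where $c=\frac14+\frac a2$. A prime denotes the horizontal part of a vector, or the upper $2\times2$ block of a tensor. We keep the notation $L=|\log\delta|$.

The potential is $j(z)=\frac\lambda2({\rm tr}\,z)^2+\mu|z|^2$, with $\mu>0$ and $3\lambda+2\mu>0$, and $j^*$ is its Fenchel conjugate. We use the moduli
$$E=\frac{\mu(3\lambda+2\mu)}{\lambda+\mu},\qquad \overline E=\frac{4\mu(\lambda+\mu)}{\lambda+2\mu},\qquad M=\lambda+2\mu .$$
Then $\overline j(z)=(\overline E/2-\mu)({\rm tr}\,z)^2+\mu|z|^2$. Moreover $E\le M$, with equality exactly when $\lambda=0$, that is, for zero Poisson ratio.

The load $F$ belongs to the dual of $H^1(Q;\mathbb R^3)$ and is balanced, meaning that it vanishes on rigid motions. Its support is Lebesgue negligible, as in [4], and does not meet $\overline S$.

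Let $\alpha\in(0,\pi/2)$ be given by $\tan^2\alpha=3/2$; this angle maximizes $\sin^3\alpha\cos^2\alpha$. We define
$$\beta=\frac1{2\pi h}\Big(\frac1\mu+\frac{1+12c^2/h^2}{\overline E}\Big),\qquad g_Y=\frac{Y\sin^3\alpha\cos^2\alpha}{64\pi a^3}\quad(Y=E,M),$$
$$K_V^\pm=\frac\mu{4a^2},\qquad K_N^\pm=\frac1\beta,\qquad K_A^-=\frac12\sqrt{\frac{g_E}\beta},\qquad K_A^+=\frac12\sqrt{\frac{g_M}\beta}.\tag{2.1}$$

### 2.1 Scaling and relaxation

The tensor $e^\delta(u)$ is obtained from the symmetric gradient $e(u)$ by dividing the transverse shear entries by $\delta$ and the entry $33$ by $\delta^2$. When $\mathcal C^\delta(\omega)$ is finite, it is the minimum of $\int j^*(\sigma)$ over the symmetric fields $\sigma\in L^2$ which vanish outside $\omega$ and satisfy
$$\int_Q\sigma\cdot e^\delta(u)\,dx=\langle F,u\rangle\qquad\forall u\in H^1(Q;\mathbb R^3).\tag{2.2}$$

Near the connection we use the *stretched variables*
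$$y=(x'/\delta,x_3),\qquad U(y)=(u'(x),u_3(x)/\delta),\qquad\widehat\sigma(y)=\delta\sigma(x).$$
They turn $e^\delta$ into $e$ and preserve energy and work. If $\widehat\omega$ is the image of $\omega\cap S$, then $V=|\widehat\omega|$ and $A={\rm Per}(\widehat\omega;S)/\sqrt L$, and the covering cylinders have radius one. Extended by zero, $\widehat\sigma$ is divergence free in $S$.

Following [4], let $j_0(z)=\sup\{z\cdot\xi-j^*(\xi):\det\xi=0\}$. Taking for $\xi$ a plane stress, a transverse shear, or a tensor of rank one, we get
$$j_0(z)\ge\overline j(z'),\qquad j_0(z)\ge2\mu|(ze_3)'|^2,\qquad j_0(z)\ge C^{-1}|z|^2.\tag{2.3}$$
We shall use [4, Proposition 2.8], which after a change of variables reads as follows.

**(R)** *Fix $\delta$. On one of the cylinders $Q,Q^+,Q^-$, consider a density $\theta$ with values in $[0,1]$ and a balanced load $F_0\in(H^1)^*$ with negligible support. There are sets whose characteristic functions converge weakly star to $\theta$, and whose compliances under $F_0$ have upper limit at most $\sup_u\{\langle F_0,u\rangle-\int j_0(e^\delta(u))\,\theta\}$.*

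### 2.2 The limit problem

Let $\mathcal U$ be the space of fields on $Q^*$ of the form
$$u=(v^\pm-x_3\nabla w,\ w)\ \text{ on }Q^\pm,\qquad v^\pm\in H^1(D;\mathbb R^2),\quad w\in H^2(D).$$
We set $s(u)=v^+-v^-$, and we call $u$ *smooth* if $v^\pm,w$ belong to $C_c^\infty(\mathbb R^2)$. The supremum in (1.5) is taken over $\mathcal U$. For $t=\infty$ it is taken under the constraint $s(u)=0$.

We say that $F$ is a *bending load* if $F_1=F_2=0$ and the average of $F_3$ through the thickness, $w\mapsto\langle F_3,w(x')\rangle$, is a nonzero distribution.

**Lemma 2.1** *(i) The supremum in (1.5) is attained, and it is unchanged if restricted to smooth fields. The function $\Phi$ is finite, continuous and nonincreasing on $(0,\infty]$.*

*(ii) There holds $\Phi(\infty)\ge\phi(k)$, with equality if and only if some solution $\theta$ of (1.2) vanishes in $S$.*

*(iii) For a bending load, $\Phi(t)>\Phi(\infty)$ for every finite $t$.*

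PROOF. (i) The functional is concave and weakly upper semicontinuous. By Korn's inequality, its opposite is coercive modulo rigid motions. This gives existence and continuity at $\infty$; elsewhere $\Phi$ is continuous by convexity. To approximate a bounded slip, extend it to a compactly supported $H^1$ field, project its values on the ball of radius $\|s\|_\infty$, and mollify. The fields $v^-$ and $w$ are approximated in the usual way.

(ii) Restrict (1.2) to the densities vanishing in $S$. Exchanging minimum and supremum [9] gives $\Phi(\infty)$.

(iii) For $v^+=v^-=v$, the functional is concave and even in $v$, as one sees by changing $x_3$ into $-x_3$. Hence $\Phi(\infty)$ has a maximizer $u=(-x_3\nabla w,w)$. The set $\{x_3^2\,\overline j(\nabla^2w)=k\}$ is negligible, so the integral in (1.5) is Gateaux differentiable at $u$, with stress
$$\overline\sigma=-x_3\,\mathbf 1_{\{x_3^2\overline j(\nabla^2w)>k\}}\,D\overline j(\nabla^2w).$$

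If $\Phi(t)=\Phi(\infty)$, then $u$ is also optimal for $\Phi(t)$. Varying $v^+$ in a smooth direction $\psi$ changes the slip term only at second order. Thus $\int_{Q^+}\overline\sigma\cdot e(\psi)=0$, and by density we may take $\psi=\nabla w$. The integrand is then negative wherever $\overline\sigma\ne0$. So $\overline\sigma=0$ in $Q^+$, and by symmetry in $Q^-$. Varying $w$ now shows that the average of $F_3$ vanishes, a contradiction. □

### 2.3 Bounding the compliance from below and from above

To each design we associate a measure $\nu^\delta$ on $\mathbb R^2$ of mass $B(\omega)$. For $V$ and $A$, it is the projection of the volume or perimeter measure, normalized as in (1.3). For $N$, it gives the mass $1/L$ to the axis of each cylinder of a minimal covering.

**Proposition 2.2** *Assume that $B(\omega^\delta)\le m$, $\mathbf 1_{\omega^\delta}\overset*\rightharpoonup\theta$ and $\nu^\delta\overset*\rightharpoonup\nu$. Then, for every smooth $u\in\mathcal U$,*
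$$\liminf_{\delta\to0}\mathcal C^\delta(\omega^\delta)\ge\langle F,u\rangle-\int_{Q^*}\overline j(e'(u))\,\theta\,dx-\frac{K_B^+}2\int_{\overline D}|s(u)|^2d\nu.\tag{2.4}$$

**Proposition 2.3** *Let $\theta\in L^\infty(Q^*;[0,1])$ with $\inf\theta>0$. Let $\varrho$ be continuous and positive on $\overline D\times\mathbb S^1$, with $\iint\varrho<K_B^-m$. Set*
$$\mathcal E(u)=\int_{Q^*}\overline j(e'(u))\,\theta\,dx+\frac12\iint\big(n\cdot s(u)\big)^2\varrho(x',n)\,dx'dn.$$
*Then*
$$\limsup_{\delta\to0}\phi_B^\delta(m)\le\sup_{u\in\mathcal U}\Big\{\langle F,u\rangle-\mathcal E(u)+k\int_{Q^*}\theta\,dx\Big\}.\tag{2.5}$$

### 2.4 Main results

**Theorem 2.4 (critical connections)** *Under the assumptions of this section, for $B\in\{V,N,A\}$ and $m>0$,*
$$\Phi(K_B^+m)\le\liminf_{\delta\to0}\phi^\delta_B(m)\le\limsup_{\delta\to0}\phi^\delta_B(m)\le\Phi(K_B^-m).$$
*In particular $\phi^\delta_B(m)\to\Phi(K_B^+m)$ if $B=V$, if $B=N$, or if $B=A$ and $\lambda=0$.*

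PROOF. Apply Proposition 2.2 to a subsequence of almost optimal designs. Since $\nu(\overline D)\le m$ and $(\overline j-k)\theta\le[\overline j-k]_+$, the first inequality follows from Lemma 2.1 (i).

For the last one, fix $m'<m$ and a small $\varepsilon>0$. We minimize the right hand side of (2.5) over $\theta\ge\varepsilon$ and $\varrho=\varepsilon+\varrho_1$, where $\varrho_1\ge0$ is continuous and $\iint\varrho_1=K_B^-m'$. The expression in braces is affine in $(\theta,\varrho)$, and concave and weakly upper semicontinuous in $u$. By uniform coercivity, $u$ may be confined to a weakly compact ball. The minimax theorem [9] gives
$$\limsup_{\delta\to0}\phi_B^\delta(m)\le\Phi(K_B^-m')+\varepsilon k|Q|.$$
We let $\varepsilon\to0$ and $m'\to m$. □

**Corollary 2.5 (sharp thresholds)** *Assume in addition that $F$ is a bending load. The Poisson ratio is arbitrary.*

*(i) If $\mathcal C^\delta(\omega^\delta)+k|\omega^\delta|\to\phi(k)$, then $V(\omega^\delta)$, $N(\omega^\delta)$ and $A(\omega^\delta)$ all tend to $+\infty$.*

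*(ii) If some solution of (1.2) vanishes in $S$, then for each $B$ we have $\phi^\delta_B(m_\delta)\to\phi(k)$ if and only if $m_\delta\to+\infty$.*

PROOF. Along a subsequence with $B\le m$, the lower limit of the cost is at least $\Phi(K_B^+m)$, which exceeds $\phi(k)$ by Lemma 2.1. Conversely, if $m_\delta\to\infty$, monotonicity gives $\limsup\phi_B^\delta(m_\delta)\le\Phi(\infty)=\phi(k)$. The opposite inequality follows from the convergence of the unconstrained problems. □

## 3 A capacitary approach to the lower bound

The proof of Proposition 2.2 requires two lemmas. The first bounds the horizontal force that a set of small area can transmit, whatever its shape or diameter.

**Lemma 3.1** *Consider a sequence of positive numbers $P\to0$, of sets $\omega\subset S$ of finite measure, and of symmetric fields $\sigma\in L^2(S)$ vanishing outside $\omega$, such that*
$${\rm Per}(\omega;S)\le P,\qquad\int_Sj^*(\sigma)\le1,\qquad|{\rm div}\,\sigma|(S)+\Big|\int_S\sigma_{33}\Big|\le P^2.$$
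*Then $f=\frac1{2a}\int_S(\sigma e_3)'$ satisfies $\limsup|f|^2/P^2\le2g_M$.*

PROOF. Put $\tau=\sigma/P$. Define the *cost* of a region as $\frac2{3P}$ times the relative perimeter of $\omega$ in it, plus $\frac13\int j^*(\sigma)$. Thus $S$ costs at most one. The cost of a planar region is defined in the same way, using the section of $\omega$ and the surface integral. By slicing, the integral of the costs of parallel sections is at most the cost of the region.

Let $\Pi$ be a plane with unit normal $n$. We have $j^*(\sigma)\ge(n\cdot\sigma n)^2/(2M)$. The Cauchy–Schwarz, isoperimetric and arithmetic-geometric mean inequalities give
$$\Big|\int_\Pi n\cdot\tau n\Big|\le\Gamma\,{\rm cost}(\Pi)^{3/2},\qquad\Gamma=\sqrt{M/2\pi}.\tag{3.1}$$
By the relative isoperimetric inequality, we also have
$$\int_\Sigma|\tau|\le C\,{\rm cost}(\Sigma)^{3/2},\qquad\mathcal H^2(\omega\cap\Sigma)\le CP^2{\rm cost}(\Sigma)^2.\tag{3.2}$$
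Here $\Sigma$ may be a plane, a square at most half filled by $\omega$, or an infinite strip wider than the perimeter of its section.

The force $\int\tau e_3$ through almost every horizontal section is $(f/P,0)+O(P)$. Hence $f/P$ is bounded, and we may assume that $f/P\to f_0\ne0$.

*Step 1: choice of a grid.* Fix a large $\Lambda$; the symbols $O$ and $o$ may depend on it. Put $R=|\log P|^{1/4}$. If the section at height $z$ costs at most $\Lambda$, set
$$I_\varepsilon(z)=\iint_{\varepsilon/R<|\xi-\xi_1|<2R\varepsilon}|\tau(\xi,z)|\,|\tau(\xi_1,z)|\,d\xi\,d\xi_1,$$
and set $I_\varepsilon(z)=0$ otherwise. By (3.2), the unrestricted double integral is $O(1)$. There are at least $R^4/(C\log R)$ values of $\varepsilon\in[P^{1/2},P^{1/4}]$ for which the intervals $(\varepsilon/R,2R\varepsilon)$ are disjoint. For one of them, $\int I_\varepsilon\,dz=o(R^{-3})$.

Consider a grid of boxes of size $R\varepsilon\times R\varepsilon\times\varepsilon$. Call a horizontal layer of boxes in $S$ *good* if:

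- its two bounding planes cost at most $\Lambda$ and satisfy $I_\varepsilon\le R^{-3}$;
- its vertical walls have total cost at most $\Lambda/R$.

On average over translations of the grid, all the vertical walls together cost at most $2/(R\varepsilon)$. Averaging also the quantities attached to horizontal planes and using Markov's inequality, we find a translation for which the good layers have total thickness at least $2a-C/\Lambda-o(1)$. We take it generic, so that the slicing and Gauss–Green formulas apply.

In a good layer, (3.2) gives $\int|\tau|=O(R^{-3/2})$ on the walls. It also shows that $\omega$ has area $O(P^2)$ on all the faces of the boxes. Therefore, cutting $\omega$ along these faces increases the cost of the layer by $O(P)=o(\varepsilon)$.

*Step 2: each box acts as a bar.* On each horizontal face of a box in a good layer, there is a disc of radius $\varepsilon/R$ outside which $\int|\tau|\le R^{-3/2}$. This is trivial if the whole face has mass at most $R^{-3/2}$. Otherwise, average the centre of the disc with respect to $|\tau|$ and use $I_\varepsilon\le R^{-3}$.

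Let $x,\tilde x$ be the centres on the bottom and top faces, and let $T=O(1)$ be the force through the bottom face. The force through the top face is $T+O(R^{-3/2})$. Since $\tau$ is symmetric, the balance of moments gives
$$(\tilde x-x)\times T=O(\varepsilon/R)+O(R\varepsilon\cdot R^{-3/2})=o(\varepsilon).$$
Write $\tilde x-x=(\varepsilon/n_3)\,n$ with $|n|=1$. Then $T=(T\cdot n)n+o(1)$.

The sections of the box orthogonal to $n$ which separate the two discs fill an interval of length at least $(1-2/R)\varepsilon/n_3$. Almost all of them carry the force $T+o(1)$. Apply (3.1) to the piece of $\omega$ cut out by the box. We obtain a real number $X$ such that $T=Xn+o(1)$ and the piece costs at least
$$(1-2/R)\,\varepsilon\,\Gamma^{-2/3}\,|X|^{2/3}/n_3.\tag{3.3}$$

*Step 3: two bars are best.* In a good layer, keep the boxes whose bottom face costs at least $\Lambda^{-4}$. There are at most $\Lambda^5$ of them. By (3.2), the others carry a total force at most $C/\Lambda$. Thus
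$$\sum_iX_in_i=(f_1,p),\qquad|f_1-f_0|+|p|\le C/\Lambda+o(1).$$
Set
$$T_\pm=(f_\pm,p_\pm)=\sum_{\pm X_i>0}|X_i|n_i,\qquad W_\pm=\sum_{\pm X_i>0}\frac{|X_i|^{2/3}}{(n_i)_3}.$$
The function $|T|^{5/2}T_3^{-3/2}$ is convex and one-homogeneous on $\{T_3>0\}$, hence subadditive. It follows that $|T_\pm|^{5/3}\le W_\pm p_\pm$. Put $\overline p=(p_++p_-)/2$. Applying the convexity of $|\cdot|^{5/3}$ to $(f_+,p_+)$ and $(-f_-,p_-)$, we find
$$W_++W_-\ge\frac{2\,(|f_1|^2/4+\overline p^{\,2})^{5/6}}{\overline p+|p|/2}.$$
The minimum of the right hand side over $\overline p\ge0$ is continuous at $(f_1,p)=(f_0,0)$, where it is attained for $2\overline p=|f_0|\tan\alpha$. We sum (3.3) over the good layers, and let $P\to0$ and then $\Lambda\to\infty$:
$$1\ge2a\,\Gamma^{-2/3}\,\frac{2\,(|f_0|/2)^{2/3}}{\sin\alpha\,\cos^{2/3}\alpha}.$$
This is the inequality $|f_0|^2\le2g_M$. □

The second lemma describes the response of the two full half plates to a concentrated pair of opposite forces. To state it, we extend the definition of the slip to arbitrary $H^1$ fields. Let
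$$\varphi^\pm=\frac{12}{h^3}\int_{I^\pm}(x_3\mp c)\,u'\,dx_3,\qquad v^\pm=\frac1h\int_{I^\pm}u'\,dx_3\mp c\,\varphi^\pm,\qquad w^\pm=\int_{I^\pm}p^\pm u_3\,dx_3,$$
where $p^\pm=6h^{-3}\big(h^2/4-(x_3\mp c)^2\big)$, and let $s(u)=v^+-v^-$. On $\mathcal U$ this agrees with the previous notation. An integration by parts gives
$$\varphi^\pm+\nabla w^\pm=2\int_{I^\pm}p^\pm\,(e(u)e_3)'\,dx_3.\tag{3.4}$$

Let $H_0$ be the product of $|x'|^2\log|x'|/(8\pi)$ with a smooth radial cutoff, supported in the unit disc and equal to one near the origin. Then $\Delta^2H_0=\delta_0-\rho$, where $\rho$ is smooth and radial, and $\int\rho=1$. We write $\rho_r=r^{-2}\rho(\cdot/r)$.

**Lemma 3.2** *Let $0<r_1<r_2$ and $G(x')=\log_+\big(r_2/\max\{|x'|,r_1\}\big)$. For $f\in\mathbb R^2$, there is a smooth field $z[f]$ of the same form as those in $\mathcal U$, linear in $f$ and supported in $Z=\{|x'|<r_2\}\times(I^+\cup I^-)$, such that*
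$$|s(z[f])-\beta Gf|\le C|f|,\qquad\|\nabla s(z[f])\|_\infty+\|e'(z[f])\|_\infty+\|\nabla'e'(z[f])\|_{L^2}\le\frac{C|f|}{r_1}.\tag{3.5}$$
*Moreover, for every $u\in H^1(Z;\mathbb R^3)$,*
$$\Big|\int_ZD\overline j(e'(z[f]))\cdot e'(u)-\int(\rho_{r_1}-\rho_{r_2})\,f\cdot s(u)\Big|\le\frac{C|f|}{r_1}\,\|(e(u)e_3)'\|_{L^2(Z)}.\tag{3.6}$$

PROOF. The function $H=r_2^2H_0(\cdot/r_2)-r_1^2H_0(\cdot/r_1)$ is smooth, and
$$\Delta^2H=\rho_{r_1}-\rho_{r_2},\quad\nabla^2H=-\frac G{4\pi}{\rm Id}+O(1),\quad|\nabla^{2+i}H|\le\frac C{\max\{|x'|,r_1\}^i}\quad(i=1,2).\tag{3.7}$$
Set
$$\xi_2=-\overline E^{\,-1}\nabla^2H\,f,\qquad\xi_1=\xi_2-\mu^{-1}(\Delta H\,f-\nabla^2H\,f).$$
The operator ${\rm div}\,D\overline j(e(\cdot))$ acts as $\overline E\Delta$ on gradients and as $\mu\Delta$ on divergence free fields. Therefore
$$-{\rm div}\,D\overline j(e(\xi_1))=f\Delta^2H,\qquad-{\rm div}\,D\overline j(e(\xi_2))=f\Delta^2H-d,$$
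where $d=f\Delta^2H-\nabla^2\Delta H\,f$ is divergence free and $\|d\|_{L^2}\le C|f|/r_1$.

Define $z[f]$ by $w=-12c\,f\cdot\nabla H/(\overline Eh^3)$ and $v^\pm=\pm(\xi_1/h+c\nabla w)$. Its slip is $2\xi_1/h+24c^2\xi_2/h^3$, so (3.5) follows from (3.7). Its horizontal part is $\pm\xi_1/h-12c\,h^{-3}(x_3\mp c)\,\xi_2$. Integrating by parts, the difference in (3.6) equals
$$c\sum_\pm\int d\cdot\varphi^\pm=c\sum_\pm\int d\cdot(\varphi^\pm+\nabla w^\pm),$$
where $\varphi^\pm,w^\pm$ are associated with $u$. We conclude by (3.4). □

PROOF OF PROPOSITION 2.2. We may assume that the compliances are bounded. We write $s=s(u)$.

We turn fields of $\mathcal U$ into test fields on $Q$ by two operations. First, we interpolate $v^\pm$ linearly across $S$. There $e^\delta_{33}=0$, and $2(e^\delta e_3)'$ is the slip divided by $2a\delta$. Second, we add to the third component the *Poisson correction* $\delta^2\Psi$, where
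$$\Psi=-\frac\lambda M\int_0^{x_3}\mathbf 1_{Q^*}\,{\rm tr}\,e'(u)\,dx_3 .$$
On $Q^*$, the energy density becomes $\overline j(e'(u))+\frac\mu2\delta^2|\nabla'\Psi|^2$.

If $B=V$, we insert this field in (1.1). Its energy density in $S$ is $\mu|s|^2/(8a^2\delta^2)+O(1)$, and (2.4) follows.

Let now $B=N$ or $B=A$. A subset of $S$ of finite measure and relative perimeter $P$ has volume at most $C(P^{3/2}+P^2)$. This follows from the Loomis–Whitney inequality, since its three coordinate projections have areas at most $P$, $P$ and $P+CP^2$. Thus $|\widehat\omega|\le CL$ in both cases, and the optimal stress $\sigma$ in (2.2) satisfies $\|\widehat\sigma\|_{L^1(S)}\le C\sqrt L$.

*Step 1: decomposition into columns.* In stretched variables, cut $S$ into columns over squares of side $R=e^{\sqrt L}$. By averaging, we can translate this grid so that:

- the integral of $\mathbf 1_{\widehat\omega}+|\widehat\sigma|$ over the walls is at most $CL/R$;
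- the integral of $|\widehat\sigma|$ over the part of $S$ within distance $2\sqrt R$ of the walls is at most $CL/\sqrt R$;
- if $B=N$, no covering cylinder meets a wall.

Let $\omega_i,\sigma_i$ be the restrictions of $\widehat\omega,\widehat\sigma$ to the $i$-th column, and let $x_i\in\mathbb R^2$ be its centre in the variable $x'$. Put
$$\mathcal E_i=\int j^*(\sigma_i),\qquad f_i=\frac1{2a}\int(\sigma_ie_3)'.$$
If $B=A$, let $b_i={\rm Per}(\omega_i;S)/\sqrt L$. If $B=N$, let $b_i$ be the number of cylinders in the column, divided by $L$. In both cases $\sum b_i\delta_{x_i}\overset*\rightharpoonup\nu$. We claim that
$$|{\rm div}\,\sigma_i|(S)+\Big|\int(\sigma_i)_{33}\Big|\le CLR^{-1/4}.\tag{3.8}$$

The first term is controlled by the integral over the walls. For the second, take a cutoff $\zeta(y')$ equal to one on the square and vanishing at distance $2\sqrt R$ from it, with $|\nabla\zeta|^2+|\nabla^2\zeta|\le C/R$. Let $\psi(y_3)$ rise linearly from $0$ to $1$ across $S$, and be constant on each side. Test (2.2) with $U=\psi\,(-y_3\nabla\zeta,\zeta)$. This field vanishes below $S$ and is of Kirchhoff–Love type above $S$. So the work of $F$, and that of $\sigma$ in $Q^*$, are bounded by $C\|\nabla^2\zeta\|_{L^2}\le CR^{-1/4}$. In $S$ we have $e(U)=\frac\zeta{2a}e_3\otimes e_3+O(R^{-1/2})$. Claim (3.8) follows from the choice of the grid.

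*Step 2: crowded and negligible columns.* Put $\eta=\exp(-L^{3/4})$. Call $i$ *crowded* if
$$\sum_{|x_l-x_i|\le2\eta}b_l>L^{-5/8}.$$
A maximal $5\eta$-separated family of crowded centres has at most $CL^{5/8}$ elements. Around each of them, take the logarithmic cutoff equal to $0$ up to radius $7\eta$ and to $1$ beyond radius $\sqrt\eta$. The minimum $\chi$ of these cutoffs satisfies $\int|\nabla\chi|^2\le CL^{5/8-3/4}$. Hence $\tilde s=\chi s$ vanishes within distance $2\eta$ of every crowded centre, and
$$\tilde s\to s\ \text{ in }H^1,\qquad|\tilde s|\le|s|,\qquad\eta\,|\nabla\tilde s|\le CL^{-3/4}.\tag{3.9}$$

The columns with $b_i<L^{-8}$ are empty if $B=N$. If $B=A$, they contain a total volume at most $C\sum(b_i\sqrt L)^{3/2}\le CL^{-13/4}$. In either case,
$$\sum_{b_i<L^{-8}}|f_i|=o(1/L).\tag{3.10}$$

Let $J$ be the set of the indices which are not crowded and have $b_i\ge L^{-8}$. It has at most $CL^8$ elements. There are numbers $\kappa_i>0$ such that, uniformly in $i\in J$,
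$$|f_i|^2\le2\kappa_i(\mathcal E_i+L^{-9}),\qquad\sum_J\kappa_i\le CL,\qquad\frac1{\beta L+1/\kappa_i}\le(K_B^++o(1))\,b_i.\tag{3.11}$$
Indeed, if $B=N$, we take $\kappa_i=CLb_i$ and use Cauchy–Schwarz and $b_i\ge1/L$. If $B=A$, then $P_i=b_i\sqrt L$ lies in $[L^{-8},L^{-1/8}]$. By (3.8), Lemma 3.1 applies to $\sigma_i/\sqrt{\mathcal E_i+L^{-9}}$ and allows $\kappa_i=(g_M+o(1))P_i^2$. The last inequality in (3.11) then follows from $\beta L+1/\kappa_i\ge2\sqrt{\beta L/\kappa_i}$.

*Step 3: equilibrium charges.* We use Lemma 3.2 with $r_1=\delta R^2$ and $r_2=\eta$, so that $G(0)=(1+o(1))L$. Put $G_{il}=G(x_i-x_l)$. Let $(\gamma_i)_{i\in J}$ minimize
$$\frac\beta2\sum_{i,l}G_{il}\gamma_i\gamma_l+\sum_i\Big(\frac{\gamma_i^2}{2\kappa_i}-\gamma_i\Big)$$
among nonnegative families. A minimizer exists because $G\ge0$. The potentials $W_i=\beta\sum_lG_{il}\gamma_l$ satisfy
$$W_i+\gamma_i/\kappa_i\ge1,\qquad\text{with equality if }\gamma_i>0.\tag{3.12}$$
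Keeping only the diagonal term of $W_i$ and using (3.11), we obtain, for $i\in J$,
$$\gamma_i\le(K_B^++o(1))\,b_i,\qquad\sum_{|x_l-x_i|\le2\eta}\gamma_l\le CL^{-5/8}.\tag{3.13}$$

When $\gamma_i=0$, we use the nearest point argument of potential theory (see [11]). Let $x_{i_0}$ be the charged point nearest to $x_i$. Every charged point $x_l$ satisfies $|x_l-x_{i_0}|\le2|x_l-x_i|$, so $G_{il}\le G_{i_0l}+\log2$. Since $G_{il}=0$ for $|x_l-x_i|\ge\eta$, (3.13) yields $W_i\le W_{i_0}+CL^{-5/8}$. Consequently
$$W_i+\gamma_i/\kappa_i=1+O(L^{-5/8})\qquad\forall i\in J.\tag{3.14}$$

*Step 4: the test field.* Set $s_i=\tilde s(x_i)$ and $z^\delta=\sum_J\gamma_i\,z[s_i](\cdot-x_i)$. We have $(\rho_{r_1}-\rho_\eta)*G=G+O(1)$, and correctors at distance larger than $2\eta$ do not interact. The right hand side of (3.6) vanishes for Kirchhoff–Love fields. Hence (3.5), (3.9) and (3.13) give
$$\int_{\mathbb R^2\times(I^+\cup I^-)}\overline j(e'(z^\delta))=\frac12\sum_J\gamma_iW_i|s_i|^2+o(1).\tag{3.15}$$
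Thus $z^\delta$ is bounded in $H^1(Q^*)$. Its support has measure $O(L^8\eta^2)$, so $z^\delta\rightharpoonup0$.

Let $\tilde u$ be obtained from $u$ by replacing $v^+$ with $v^-+\tilde s$. Let $s^\delta$ be the slip of $\tilde u-z^\delta$. It is bounded by $CL$ and vanishes at the crowded centres. By (3.5), (3.9), (3.13) and (3.14),
$$s^\delta(x_i)=(1-W_i)s_i+O(L^{-5/8})=\frac{\gamma_i}{\kappa_i}s_i+O(L^{-5/8})\qquad(i\in J).\tag{3.16}$$

Define $u^\delta$ by interpolating $\tilde u-z^\delta$ across $S$ and adding the Poisson correction of $u-z^\delta$. By (3.5), this correction satisfies $\delta\|\nabla'\Psi\|_{L^2}\to0$. Then $\langle F,u^\delta\rangle\to\langle F,u\rangle$. Since the support of $z^\delta$ has vanishing measure, (3.15) implies
$$\int_{\omega^\delta\cap Q^*}j(e^\delta(u^\delta))\le\int_{Q^*}\overline j(e'(u))\,\theta+\frac12\sum_J\gamma_iW_i|s_i|^2+o(1).\tag{3.17}$$

In $S$ we have $|e'(u^\delta)|+|\nabla s^\delta|\le C/(\delta R^2)$, whence
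$$\int_{Q\cap S}\sigma\cdot e^\delta(u^\delta)=\sum_if_i\cdot s^\delta(x_i)+O(\sqrt L/R).$$
Using (2.2), the Fenchel inequality in $Q^*$, and (3.10), we get
$$\mathcal C^\delta(\omega^\delta)\ge\langle F,u^\delta\rangle-\int_{\omega^\delta\cap Q^*}j(e^\delta(u^\delta))+\sum_J\big(\mathcal E_i-f_i\cdot s^\delta(x_i)\big)+o(1).$$
By (3.11) and (3.16), the last sum is at least
$$-\frac12\sum_J\kappa_i|s^\delta(x_i)|^2+o(1)=-\frac12\sum_J\frac{\gamma_i^2}{\kappa_i}|s_i|^2+o(1),$$
because $\sum\gamma_i\le C$ and $L^{-5/4}\sum\kappa_i\to0$. By (3.12), this term and the sum in (3.17) together amount to a loss of
$$\frac12\sum_J\gamma_i|s_i|^2\le\frac{K_B^++o(1)}2\sum_ib_i|s(x_i)|^2\longrightarrow\frac{K_B^+}2\int|s|^2d\nu .$$
This proves (2.4). □

## 4 Construction of the connections

For $n\in\mathbb S^1$, put $n_\pm=(\pm n\cos\alpha,\sin\alpha)$. In stretched variables, the *cross* of direction $n$ and radius $r$ is
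$$\mathcal X=\mathcal X_+\cup\mathcal X_-,\qquad\mathcal X_\pm=\{y\in S:{\rm dist}(y,\mathbb Rn_\pm)<r\}.$$
For small $r$ it lies in a vertical cylinder of radius one, and its perimeter in $S$ is at most $P(r)=8\pi ar/\sin\alpha$. We set
$$\kappa(r)=g_EP(r)^2=\frac{E\pi r^2\sin\alpha\cos^2\alpha}a.$$

**Lemma 4.1** *Let $r\to0$ and $R\to\infty$. For a smooth field $U$, let $\mathcal W$ be the sum of $\int_{\mathcal X}j(e(U))$ and of the integral of $j_0(e(U))$ over $\{|y'|<R\}\times(I^+\cup I^-)$. Then, uniformly in $U$ and $n$,*
$$\Big(\int\rho_R\,n\cdot s(U)\Big)^2\le(2+o(1))\Big(\frac1{\kappa(r)}+\beta\log R\Big)\mathcal W,\qquad\Big|\int\rho_1(w^+-w^-)\Big|\le\frac Cr\sqrt{\mathcal W}.\tag{4.1}$$

PROOF. Apply Lemma 3.2 with radii $1$ and $R$. Taking $u=z[n]$ in (3.6) gives $2\int\overline j(e'(z[n]))=\beta\log R+O(1)$. Taking $u=U$, and using Cauchy–Schwarz and (2.3), we obtain
$$\Big|\int(\rho_1-\rho_R)\,n\cdot s(U)\Big|\le\big(\sqrt{2\beta\log R}+C\big)\sqrt{\mathcal W}.\tag{4.2}$$

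By Korn's inequality, there are rigid motions $\mathcal R^\pm$ at $H^1$ distance at most $C\sqrt{\mathcal W}$ from $U$ on $\{|y'|<1\}\times I^\pm$. Put $\mathcal D=\mathcal R^+(0)-\mathcal R^-(0)$. Since $\rho$ is radial,
$$\int\rho_1\,\big(s(U),\,w^+-w^-\big)=\mathcal D+O(\sqrt{\mathcal W}).\tag{4.3}$$
By the trace inequality in $L^4$, the mean of $|U-\mathcal R^\pm|$ on each end of a bar is at most $Cr^{-1/2}\sqrt{\mathcal W}$. Also, the axial component of a rigid motion is constant along the axis. Integrating along the bars, we find
$$\frac1{\pi r^2}\int_{\mathcal X_\pm}n_\pm\cdot e(U)n_\pm=n_\pm\cdot\mathcal D+O(r^{-1/2}\sqrt{\mathcal W}).$$

The sum of these two identities gives $|\mathcal D_3|\le Cr^{-1}\sqrt{\mathcal W}$, which proves the second estimate. Their difference shows that $n\cdot\mathcal D'$ equals, up to the same error, the work of the stress
$$\tau=\frac{\mathbf 1_{\mathcal X_+}\,n_+\otimes n_+-\mathbf 1_{\mathcal X_-}\,n_-\otimes n_-}{2\pi r^2\cos\alpha}.$$
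The bars overlap in a volume $O(r^3)$, and $j^*(n_\pm\otimes n_\pm)=1/(2E)$. Hence $\int j^*(\tau)=(1+O(r))/(2\kappa(r))$, and
$$|n\cdot\mathcal D'|\le\sqrt{\frac2{\kappa(r)}\int_{\mathcal X}j(e(U))}+Cr^{-1/2}\sqrt{\mathcal W}.$$
In (4.2), $\mathcal W$ may be replaced by the energy of the plates alone. The two leading terms therefore involve disjoint parts of $\mathcal W$. Combining them by Cauchy–Schwarz, together with (4.3), gives the first estimate. □

PROOF OF PROPOSITION 2.3. We first treat $B=N$ and $B=A$.

*Step 1: the design.* If $B=A$, choose $r$ so that $\kappa(r)=1/(\beta L)$. If $B=N$, take $r=L^{-1/4}$. Put $\overline\kappa=(1/\kappa(r)+\beta L)^{-1}$, which is of order $1/L$.

Since $\varrho$ is bounded, we can select $O(L)$ points $x_i$ from a lattice, and directions $n_i$, such that
$$\overline\kappa\sum_i\delta_{(x_i,n_i)}\overset*\rightharpoonup\varrho\,dx'dn$$
and the discs $D_i$ of centre $x_i$ and radius $c_0L^{-1/2}$ are disjoint and contained in $D$. Here $c_0>0$ is a small constant.

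At $x_i$ we place a cross of direction $n_i$. If $B=A$, each cross contributes at most $P(r)/\sqrt L=\overline\kappa/K_A^-$ to $B$. If $B=N$, it contributes at most $1/L=(1+o(1))\,\overline\kappa/K_N^-$. So $B\le m$ for small $\delta$.

Let $\ell=L^{-3/4}$. On $Q^*$, define $\theta^\delta=1$ where $|x'-x_i|<\ell$ for some $i$, and $\theta^\delta=\theta$ elsewhere. The reinforced region has measure $O(L^{-1/2})$. Set
$$\mathcal E^\delta(u)=\int_{Q^*}j_0(e^\delta(u))\,\theta^\delta+\int_{\rm crosses}j(e^\delta(u)).$$

*Step 2: the limit energy.* We claim that, if smooth fields $u^\delta$ have bounded energy and converge weakly to $u$ in $H^1(Q^*)$, then
$$u\in\mathcal U\qquad\text{and}\qquad\liminf\mathcal E^\delta(u^\delta)\ge\mathcal E(u).\tag{4.4}$$

We begin with a sampling property. If $\xi^\delta\rightharpoonup\xi$ in $H^1(D;\mathbb R^2)$, then
$$\overline\kappa\sum_i\big(n_i\cdot(\rho_\ell*\xi^\delta)(x_i)\big)^2\to\iint(n\cdot\xi)^2\varrho.\tag{4.5}$$
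Indeed, by Poincaré's inequality, the squared difference between $(\rho_\ell*\xi^\delta)(x_i)$ and the mean of $\xi^\delta$ on $D_i$ is at most $CL^{1/2}\int_{D_i}|\nabla\xi^\delta|^2$. These errors are negligible after summation and multiplication by $\overline\kappa$. Next, $\overline\kappa$ times the sum of the squared means is bounded by $C\|\xi^\delta\|_{L^2}^2$. By density it suffices to treat a fixed continuous $\xi$, for which (4.5) is clear. The scalar analogue of (4.5) holds for the same reasons.

By (2.3), $u$ is a Kirchhoff–Love field on each of $Q^\pm$. We must show that the two deflections agree. Let $w^\pm_\delta$ be associated with $u^\delta$. By (3.4), $\nabla w_\delta^\pm$ is the sum of a field bounded in $L^4$ and of a field of size $O(\delta)$ in $L^2$. By (3.7), $\rho_\delta-\rho_\ell$ is the divergence of a field supported in the disc of radius $\ell$, of size $O(\sqrt\ell)$ in $L^{4/3}$ and $O(\sqrt L)$ in $L^2$. With the second estimate in (4.1), this gives
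$$\big|\rho_\ell*(w^+_\delta-w^-_\delta)(x_i)\big|\le C\big(\delta/r+\sqrt\ell+\delta\sqrt L\big)\to0 .$$
The sampling property shows that the limit deflections coincide, so $u\in\mathcal U$.

Now use the first estimate in (4.1) with $R=\ell/\delta$, and then (4.5). The energy of the crosses and of the reinforced region has lower limit at least $\frac12\iint(n\cdot s(u))^2\varrho$. By (2.3) and weak lower semicontinuity, the energy of the rest of $Q^*$ has lower limit at least $\int\overline j(e'(u))\,\theta$. This proves (4.4).

*Step 3: the limit compliance.* For small $\delta$, we have $\|u\|^2_{H^1(Q^*)}\le C\mathcal E^\delta(u)$ for all $u$ orthogonal to the rigid motions on $Q^+$. Otherwise, by Korn's inequality, a normalized sequence with vanishing energy would converge strongly to a field which is zero on $Q^+$ and rigid on $Q^-$. By (4.4) this field belongs to $\mathcal U$ and has no slip, so it vanishes, a contradiction.

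Since $F$ is balanced, almost maximizing fields can be taken bounded in $H^1(Q^*)$. Hence (4.4) yields
$$\limsup_{\delta\to0}\ \sup_u\{\langle F,u\rangle-\mathcal E^\delta(u)\}\le\sup_{\mathcal U}\{\langle F,u\rangle-\mathcal E(u)\}.\tag{4.6}$$

*Step 4: from densities to sets.* Fix $\delta$, and let $\sigma$ be an optimal stress in the dual of the problem on the left of (4.6). The loads $u\mapsto\int_{Q^\pm}\sigma\cdot e^\delta(u)$ are balanced and supported in ${\rm spt}\,F\cup\{x_3=\pm a\}$. Apply (R) to these loads and to $\theta^\delta$, on $Q^+$ and on $Q^-$. The optimal stresses of the resulting sets, together with $\sigma$ on the crosses, satisfy (2.2). The connection is unchanged, and (2.5) follows.

*Step 5: the case $B=V$.* Put $\varrho_0=\int\varrho\,dn$. Let $\theta^\delta=\theta$ in $Q^*$ and $\theta^\delta=2a\delta^2\varrho_0/\mu$ in $Q\cap S$, so that $\delta^{-2}\int_{Q\cap S}\theta^\delta<m$. Set $\mathcal E^\delta(u)=\int_Qj_0(e^\delta(u))\,\theta^\delta$.

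For a sequence as in Step 2, $e_{33}(u^\delta)\to0$ in $L^2(Q)$, so that $u\in\mathcal U$. Moreover
$$\xi^\delta:=2\int_{-a}^a(e(u^\delta)e_3)'\,dx_3=(u^\delta)'(\cdot,a)-(u^\delta)'(\cdot,-a)+\nabla\!\int_{-a}^au_3^\delta\,dx_3$$
is bounded in $L^2(D)$ and tends to $s(u)$ in distributions. By (2.3) and Jensen's inequality, the energy in $S$ is at least $\frac12\int\varrho_0|\xi^\delta|^2$. Hence (4.4) holds, and so does (4.6). We conclude by applying (R) on $Q$. The strict volume inequality is preserved by weak star convergence. □

## 5 A stress approach

A pair $(\sigma,q)$, with $\sigma\in L^2(Q^*;\mathbb R^{2\times2}_{\rm sym})$ and $q$ an $\mathbb R^2$-valued measure on $\overline D$, is called *admissible* if
$$\langle F,u\rangle=\int_{Q^*}\sigma\cdot e'(u)\,dx+\int_{\overline D}s(u)\cdot dq\qquad\text{for every smooth }u\in\mathcal U.$$
The measure $q$ is the shear force exchanged by the two halves, and we denote its total variation by $\|q\|$. Set $\mathcal J(\sigma)=\int_{Q^*}[\,\overline j-k]_+^*(\sigma)\,dx$.

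The energy in (1.5) is a continuous convex function of $(e'(u),s(u))\in L^2\times C(\overline D)$. By Lemma 2.1 (i) and Fenchel duality,
$$\Phi(t)=\min\Big\{\mathcal J(\sigma)+\frac{\|q\|^2}{2t}\ :\ (\sigma,q)\text{ admissible}\Big\}\qquad(0<t<\infty).\tag{5.1}$$
A squared $L^1$ norm appears in a similar way in optimal insulation [5]. As in that problem, it determines where the scarce material goes.

**Theorem 5.1 (distribution of the connection)** *Let $F$ be a bending load. Assume that $B=V$, or $B=N$, or $B=A$ and $\lambda=0$, and put $K=K_B^\pm$. Let $\omega^\delta$ be admissible in (1.4), with cost $\phi_B^\delta(m)+o(1)$. Then every weak star cluster point of $\nu^\delta$ has the form*
$$\nu=m\,\frac{|q|}{\|q\|},$$
*where $(\sigma,q)$ solves (5.1) for $t=Km$, and $q\ne0$.*

PROOF. Along a subsequence, $\mathbf 1_{\omega^\delta}\overset*\rightharpoonup\theta$. By Theorem 2.4, the right hand side of (2.4) is at most $\Phi(Km)-k\int\theta$ for every smooth $u$. The Riesz theorem in $L^2(\theta\,dx)\times L^2(\nu)$ provides an admissible pair $(\sigma,q)=(\theta\tau,\xi\nu)$ such that
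$$\Phi(Km)\ge\int_{Q^*}\big(\overline j^{\,*}(\tau)+k\big)\theta\,dx+\frac1{2K}\int|\xi|^2d\nu\ge\mathcal J(\sigma)+\frac{\|q\|^2}{2Km}.$$
By (5.1), equality holds throughout.

If $q=0$, then $\langle F,u\rangle-\int[\,\overline j(e'(u))-k]_+\le\mathcal J(\sigma)=\Phi(Km)$ on $\mathcal U$. A maximizer of (1.5) would then have no slip, against Lemma 2.1 (iii). So $q\neq0$. Equality in Cauchy–Schwarz now shows that $\nu(\overline D)=m$ and that $|\xi|$ is constant $\nu$-almost everywhere. □

## 6 An explicit example and some perspectives

We check that the hypothesis of Corollary 2.5 (ii) is met in a standard situation. Let $D$ be the unit disc and $\lambda=0$, and take
$$w=b\,(6|x'|^2-|x'|^4),\qquad16\mu b^2>k.$$
The eigenvalues of $\nabla^2w$ are $12b(1-|x'|^2)$ and $4b(3-|x'|^2)$. Hence $d=\sqrt{k/\overline j(\nabla^2w)}$ is smooth on $\overline D$, with values in $(0,1/2)$. The moment
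$$\mathsf M=2\mu\,\nabla^2w\int_{d<|x_3|<1/2}x_3^2\,dx_3$$
is smooth and radially symmetric, and $\mathsf Mn=0$ on $\partial D$.

Fix $a<\min d$. Apply the vertical load ${\rm div}\,{\rm div}\,\mathsf M$ on the top face, and spread the uniform reaction $-n\cdot{\rm div}\,\mathsf M$ over $\partial D\times(\max d,1/2)$. This is a bending load. The field $(-x_3\nabla w,w)$ and the characteristic function of $\{|x_3|>d(x')\}$ form a saddle point of (1.2). The optimal plate thus consists of two separate faces and leaves $S$ empty. Its cost can be approached under a bound on the area of the connection if and only if this bound is much larger than $\delta^2\sqrt{|\log\delta|}$.

Two questions remain open. The first is the exact limit for $B=A$ and $\lambda\ne0$. The gap between our constants comes only from (3.1), which allows a section of a bar to be laterally constrained, whereas the bars of Section 4 contract freely. Closing it seems to require knowing which periodic rod is stiffest for a given surface area. The second concerns loads applied inside the slab. The connection must then also carry the load to the faces, and the thresholds should depend on the geometry of its support.
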